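# Leveling Mistreatment in School Admissions: A Minimax-Optimal Voucher Lottery That Is Incentive Compatible

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** Admission scores can understate the potential of disadvantaged students, and a planner can afford training vouchers for only some of them. Faenza, Gupta, Vuorinen and Zhang measure a student's *mistreatment* by the school quality lost to this bias. For Pareto potentials and restricted parameters, they found the deterministic allocation that minimizes maximum mistreatment, and an incentive compatible lottery that does at least as well. They did not determine the best lottery.

**Methodology/results:** We determine it. Suppose that schools rank students by a single score, and that both a voucher and a higher potential raise scores stochastically. For every known distribution of potentials and every budget, a *leveling* policy minimizes maximum expected mistreatment over all independent voucher lotteries, and this policy is incentive compatible. In the model of Faenza et al. it is also the unique optimum, is individually fair, and strictly beats both their lottery and every deterministic policy. There, a small budget $c$ reduces maximum mistreatment by order $\sqrt c$, against at most order $c$ for their policies. As $c\to1$, the remaining mistreatment has order $(1-c)^{1+p}$, where $p$ is the share of disadvantaged students, against $1-c$ for deterministic policies.

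**Managerial implications:** In these markets, a planner who minimizes worst-case expected mistreatment pays nothing for incentive compatibility. The planner should fix a tolerated loss and give each student just enough chance of a voucher to meet it.

## 1 Introduction

Selective public schools often admit students by one exam, and access to preparation for that exam is unequal. Motivated by the Specialized High Schools of New York City, Faenza, Gupta, Vuorinen and Zhang (2020), henceforth FGVZ, proposed to keep the admission rule and give training vouchers to selected disadvantaged students. Choosing the recipients is difficult for two reasons. A recipient overtakes other disadvantaged students, so each voucher creates new mistreatment. Moreover, vouchers aimed at middle performers may tempt stronger students to underperform.

FGVZ prove two main results on maximum mistreatment. Both assume Pareto$(1,\alpha)$ potentials and a multiplicative bias $\beta$. Their Theorem 4 gives the best deterministic policy when the share $p$ of disadvantaged students is below $1-\beta^\alpha$. That policy is not incentive compatible. Their Theorem 7 studies the *Proportional-to-Mistreatment* (PropM) lottery when $p$ and the budget are at most $1/2$. It states that PropM is individually fair, that it is incentive compatible below a budget threshold, and that it is no worse than the best deterministic policy under three further inequalities.

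In this work we solve the optimization problem over all randomized voucher programs. The solution is incentive compatible without any restriction on the budget or on $p$, and it does not need the Pareto distribution.

### 1.1 Contributions

We use three nested models, defined in Section 2. A *monotone market* allows noisy scores and vouchers that may fail. A *full-debiasing market* has a continuous distribution of potentials, a common ranking of schools, and a deterministic bias that a voucher removes. The *Pareto market* is the model of FGVZ.

1. **Optimal and incentive compatible lotteries:** In every monotone market and for every budget, a leveling policy minimizes maximum expected mistreatment and is incentive compatible (Theorem 9). This is our main result. It covers non-Pareto potentials and stochastic-effect vouchers, whose analysis FGVZ leave open. It also covers heterogeneous preferences, provided they are independent of students' other characteristics and displacement is averaged over them.

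2. **Uniqueness and individual fairness:** In a full-debiasing market with budget in $(0,1)$, the optimum is unique and strictly better than every deterministic policy. It is computed by a geometrically convergent iteration, and it is individually fair under a Lipschitz condition on the data (Theorem 10).

3. **Size of the improvement:** In the Pareto market we find the exact order of the optimum for small and for large budgets (Theorem 11). Whatever PropM or a deterministic policy achieves with a small budget $c$, leveling achieves with budget $O(c^2)$.

4. **Deterministic benchmarks:** In the Pareto market we remove the hypothesis $p<1-\beta^\alpha$ from the optimal value in Theorem 4 of FGVZ. We also remove the restriction to intervals from their result on total mistreatment (Theorem 5 and Proposition 6).

Section 3 describes how vouchers affect students. Sections 4 and 5 treat deterministic and randomized policies. Section 6 evaluates our bounds at the New York City parameters, and Section 7 discusses limitations. Proofs are in the appendices.

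### 1.2 Related Work

The market, the objective and the notion of incentive compatibility are those of FGVZ. To our knowledge, theirs are the best previous guarantees for this problem. Multiplicative bias goes back to Kleinberg and Raghavan (2018), and has been studied in ranking (Celis et al., 2020) and in stable matching (Kumar and Vishnoi, 2025). Individual fairness is due to Dwork et al. (2012).

Randomization is known to help with maximin objectives. Arunachaleswaran et al. (2020) separate randomized from deterministic interventions in a pipeline model. García-Soriano and Bonchi (2021) compute maximin-fair distributions over rankings, and show that these respect merit within each group. That property is the closest analogue of our incentive result. Their planner chooses the ranking itself and faces a convex problem. Ours controls only voucher probabilities, on which expected ranks depend quadratically.

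Our main tool is the least-element principle for Z-functions (Cottle and Veinott, 1972; Tamir, 1974; Riddell, 1981), together with a monotone iteration of the kind used in power control (Yates, 1995). The convergence bound uses the idea of Crandall and Tartar (1980) that monotonicity and a conservation law give $L_1$ estimates. We prove the versions we need. Our contribution is to find this structure in voucher allocation and to derive the incentive property and the rates from it.

## 2 A monotone matching market

There is a unit mass of students, of whom a fraction $p\in(0,1)$ are disadvantaged. True potentials have cdf $F$ on an interval $\Theta\subseteq\mathbb R$. A random non-disadvantaged student has score $Y$. A disadvantaged student of potential $\theta$ has score $X^0_\theta$ without a voucher and $X^1_\theta$ with one. Scores may be random, and no single score has positive mass in the population. We assume, in the sense of first-order stochastic dominance:

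- **(A1)** $X^1_\theta$ dominates $X^0_\theta$.
- **(A2)** For $i\in\{0,1\}$ and $\theta>\theta'$, $X^i_\theta$ dominates $X^i_{\theta'}$.

A *randomized voucher program* (RVP) is a measurable function $\rho:\Theta\to[0,1]$. Each disadvantaged student independently receives a voucher with probability $\rho(\theta)$, and the *cost* of $\rho$ is $\int\rho\,dF$. A *deterministic debiasing set* (DDS) is a measurable set, identified with its indicator function. The rank of a score $z$ is the mass of students above it:
$$r_\rho(z)=(1-p)\Pr(Y>z)+p\int\big[(1-\rho(\theta))\Pr(X^0_\theta>z)+\rho(\theta)\Pr(X^1_\theta>z)\big]\,dF(\theta).$$
Rank $r$ yields outcome $v(r)$, where $v:[0,1]\to[0,1]$ is nondecreasing and left-continuous. Smaller outcomes are better. We call this a *monotone market*.

A *full-debiasing market* is the case $v(r)=r$, $Y\sim F$, $X^1_\theta=\theta$ and $X^0_\theta=\varphi(\theta)$. Here $F$ is continuous, and strictly increasing on $\Theta$. The bias map $\varphi$ is an increasing homeomorphism of an open interval containing $\Theta$, with $\varphi(\theta)<\theta$. This includes multiplicative and additive bias.

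The *Pareto market* further has $\Theta=[1,\infty)$, $F(\theta)=1-\theta^{-\alpha}$ and $\varphi(\theta)=\beta\theta$, with $\alpha>0$ and $\beta\in(0,1)$. We write $b=\beta^\alpha$.

**Example 1.** The following variants, with positive potentials, are monotone markets.

- *Stochastic-effect vouchers.* $X^0_\theta=\beta\theta$, and $X^1_\theta$ equals $\theta$ with probability $\kappa$ and $\beta\theta$ otherwise.
- *Noisy tests.* $X^0_\theta=\beta\theta+\varepsilon$ and $X^1_\theta=\theta+\varepsilon$, with $\varepsilon$ independent of $\theta$.
- *Heterogeneous preferences.* Finitely many schools with given capacities rank students by score. Each student draws a strict preference list independently of group, potential, voucher and score. The stable matching lets students choose in order of rank. Ranks are uniform and independent of lists, so the rank $r_j$ at which school $j$ fills does not depend on $\rho$. A student of rank $r$ chooses among the schools with $r\le r_j$. Take $v(r)$ to be the expected position of the result on the student's own list, with being unmatched counted last, rescaled to $[0,1]$.

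## 3 Impact of Vouchers on Students

Let $s^i_\rho(\theta)=\mathbb E\,v(r_\rho(X^i_\theta))$ be the expected outcome without ($i=0$) and with ($i=1$) a voucher. The expected outcome under $\rho$ and the outcome under true potentials are
$$\mu_\rho=(1-\rho)s^0_\rho+\rho s^1_\rho,\qquad \mu(\theta)=v(1-F(\theta)).$$

**Definition 2** (following FGVZ). The *displacement* under $\rho$ is $d_\rho=\mu_\rho-\mu$, and the *maximum mistreatment* is $mm(\rho)=\sup_\theta[d_\rho(\theta)]^+$. The RVP $\rho$ is *incentive compatible* if $\mu_\rho$ is nonincreasing in $\theta$. It is *$k$-individually fair* if it is $k$-Lipschitz.

We write $\mathrm{opt}(c)$ for the infimum of $mm$ over RVPs of cost at most $c$, and $mm^*(c)$ for the same infimum over DDSs. We let $t_0=mm(0)$ be the value without intervention. Inequalities between functions are pointwise.

The first lemma records that a voucher helps its recipient and can only hurt other students.

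**Lemma 3.** *In a monotone market:*

(a) *$0\le s^0_\rho-s^1_\rho\le1$, and both $s^i_\rho$ are nonincreasing in $\theta$.*

(b) *If $\rho\le\rho'$, then $s^i_\rho\le s^i_{\rho'}$ and $\rho+d_\rho\le\rho'+d_{\rho'}$.*

(c) *If $\rho^n\uparrow\rho$, then $d_{\rho^n}\to d_\rho$ pointwise.*

In a full-debiasing market, put $g(\theta)=F(\theta)-F(\varphi(\theta))$. Substituting in the definition of $r_\rho$ gives $s^0_\rho=\mu+A_\rho$ and $s^1_\rho=\mu-B_\rho$, where
$$A_\rho(\theta)=(1-p)g(\theta)+p\int_{\varphi(\theta)}^{\theta}\rho\,dF,\qquad B_\rho(\theta)=p\int_\theta^{\varphi^{-1}(\theta)}(1-\rho)\,dF.$$
Hence, as FGVZ observe for multiplicative bias,
$$d_\rho=(1-\rho)A_\rho-\rho B_\rho. \tag{1}$$
Note that $(1-p)g\le A_\rho\le g$ and $t_0=(1-p)\sup g$. Overtaking within the disadvantaged group is zero-sum, which gives a conservation law.

**Proposition 4.** *In a full-debiasing market, every RVP $\rho$ and every $a\in[-\infty,\infty)$ satisfy*
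$$\int_a^\infty d_\rho\,dF\ \ge\ (1-p)\int_a^\infty(1-\rho)g\,dF,$$
*with equality when $a=-\infty$.*

Both statements are proved in Appendix A.

## 4 Deterministic Interventions

We first complete the deterministic benchmark in the Pareto market, where $t_0=(1-p)(1-b)$. The proofs are in Appendix B.

**Theorem 5.** *In the Pareto market, for all $p\in(0,1)$ and $c\in[0,1]$,*
$$mm^*(c)=\min\Big\{t_0-c\,[1-b-p]^+,\ \ t_0\,\frac{1-c}{1-pb}\Big\}.$$

For $p<1-b$ this is the value in Theorem 4 of FGVZ. The remaining case behaves differently. If $p\ge1-b$, no deterministic policy of cost at most $pb$ reduces maximum mistreatment at all.

FGVZ also minimize total mistreatment $\sigma(T)=\int[d_T]^+dF$ over intervals $T$, assuming $p<\min\{1/2,1-b\}$. The next result shows that their interval is optimal among all measurable sets.

**Proposition 6.** *In the Pareto market with $p\le1/(1+b)$, for every DDS $T$ there is an interval $I$ of the same cost with $\sigma(I)\le\sigma(T)$.*

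## 5 Optimal and Incentive Compatible Voucher Distribution

### 5.1 Leveling policies

Fix a tolerated displacement $t$. Starting from no vouchers, raise the voucher probability of each student whose displacement exceeds $t$. This pushes other students down, so the step must be repeated.

**Definition 7.** For $t\ge0$, let
$$\Psi_t(\rho)=\min\{1,[\rho+d_\rho-t]^+\},\qquad \rho^0_t=0,\qquad \rho^{n+1}_t=\Psi_t(\rho^n_t).$$
The *leveling policy* at level $t$ is $\rho_t=\lim_n\rho^n_t$.

**Lemma 8.** *In a monotone market, for every $t\ge0$:*

(a) *The iterates increase to a fixed point $\rho_t$ of $\Psi_t$, and $\rho_t$ is nonincreasing in $t$.*

(b) *If some RVP $\rho$ has $mm(\rho)\le t$, then $\rho_t\le\rho$ and $mm(\rho_t)\le t$.*

(c) *The expected outcome under $\rho_t$ is*
$$\mu_{\rho_t}=\max\big\{s^1_{\rho_t},\ \min\{\mu+t,\ s^0_{\rho_t}\}\big\}. \tag{2}$$

Part (b) is the source of optimality. Part (c) is the source of incentive compatibility, since all three functions on the right of (2) are nonincreasing. Together they give our main result, proved in Appendix C.

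**Theorem 9.** *Consider any monotone market and any budget $c\in[0,1]$, and let $t=\mathrm{opt}(c)$. Then:*

1. *$\rho_t$ has cost at most $c$, and $mm(\rho_t)=\mathrm{opt}(c)$.*
2. *$\rho_t$ is incentive compatible.*
3. *$\rho_t$ lies pointwise below every optimal RVP, and it is pointwise nondecreasing in the budget.*

### 5.2 Uniqueness and individual fairness

When vouchers remove the bias entirely, the optimum has more structure. The proof is in Appendix D.

**Theorem 10.** *Consider a full-debiasing market and $c\in(0,1)$. The cost of $\rho_t$ decreases continuously and strictly from $1$ to $0$ as $t$ ranges over $(0,t_0)$, and $\mathrm{opt}(c)$ is the level at which this cost equals $c$. At that level $t$:*

1. *Every optimal RVP equals $\rho_t$ almost everywhere, and $\mathrm{opt}(c)<mm^*(c)$.*
2. *With $A=A_{\rho_t}$ and $B=B_{\rho_t}$,*
$$\rho_t=\frac{[A-t]^+}{\max\{A,t\}+B},\qquad d_{\rho_t}=\min\{A,t\}. \tag{3}$$
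3. *If $F$, $F\circ\varphi$ and $F\circ\varphi^{-1}$ are $\Lambda$-Lipschitz on $\Theta$, then $\rho_t$ is $(\Lambda/t)$-individually fair. In the Pareto market one can take $\Lambda=\alpha$.*
4. *$\int|\rho_t-\rho^n_t|\,dF\le(1-(1-p)t)^n$.*

The optimal level can thus be found by bisection. By (3), $\rho_t(\theta)>0$ requires $g(\theta)>t$, and hence $F(\theta)>t$ and $F(\varphi(\theta))<1-t$. Students of very low potential receive no vouchers, and neither do students whose biased score is already very high. The advice of FGVZ to target the middle therefore holds in every full-debiasing market.

### 5.3 The gain from leveling under Pareto potentials

For $c\in(0,1/2]$, the PropM lottery of cost $c$ is $\rho_m=2c\,g/(1-b)$. Let $\lambda=(1-b)(1-p+pb)$. The implied constants below depend only on $p$ and $b$. The proof is in Appendix E.

**Theorem 11.** *In the Pareto market, for all $\alpha$, $\beta$ and $p$:*

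1. *For $c\in(0,1)$, the value $t=\mathrm{opt}(c)$ satisfies, with $\bar t=t_0+pc$,*
$$c\,t_0\le \bar t-t-t\ln(\bar t/t)\qquad\text{and}\qquad t\le\frac{(1-c)^{1+p}}{(1-b)^p}. \tag{4}$$
2. *As $c\to0$, $\ \mathrm{opt}(c)=t_0-\sqrt{2\lambda t_0c}+O(c)$.*
3. *As $c\to1$, $\ \mathrm{opt}(c)$ lies between two positive multiples of $(1-c)^{1+p}$.*
4. *For $c\in(0,1/2]$, $\ mm(\rho_m)>\mathrm{opt}(c)$ and $mm(\rho_m)\ge t_0-2\lambda c$.*

Together with Theorem 5, this shows that the improvement is unbounded at both ends. As $c\to0$, PropM and deterministic policies obtain a vanishing fraction of the achievable reduction. As $c\to1$, the ratio $\mathrm{opt}(c)/mm^*(c)$ tends to zero.

### 5.4 A prescribed degree of individual fairness

The constant $\alpha/t$ can exceed the constant $2c\alpha/(1-b)$ of PropM. A planner who wants a smaller constant can modify the iteration. Let $\mathcal K$ be the class of $k$-Lipschitz RVPs, the class of nondecreasing RVPs, or their intersection. Let $E(f)$ be the pointwise infimum of the members of $\mathcal K$ that lie above $f$.

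**Proposition 12.** *In a monotone market, let $t$ be the infimum of $mm$ over members of $\mathcal K$ of cost at most $c$. The iterates of $E\circ\Psi_t$, started at $0$, increase to a member of $\mathcal K$ that has cost at most $c$ and attains this infimum.*

The proof is in Appendix C. Nondecreasing RVPs are incentive compatible by Lemma 3(a). We do not claim incentive compatibility for the $k$-Lipschitz optimum when the Lipschitz constraint binds.

**Discussion of the assumptions:** The leveling policy depends on $F$. Theorem 9 is therefore consistent with the result of FGVZ that a fixed RVP with negative slope somewhere fails to be incentive compatible for some distribution. As in their work, a student who imitates a lower potential receives both the lottery and the scores of that potential.

## 6 Numerical Case Study

FGVZ fit $\alpha=8.856$, $\beta=0.882$ and $p=0.319$ to New York City data. We round these to $b=0.33$ and $p=0.32$, so that $t_0=0.4556$. The table gives maximum mistreatment in this Pareto market, and uses no student records. Its columns come from Theorem 5, from formula (6) in Appendix E, and from the first inequality in (4), whose right side decreases in $t$.

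| Budget $c$ | Best deterministic | PropM | Leveling |
|---|---|---|---|
| 0.05 | 0.438 | $\ge0.413$ | $\le0.333$ |
| 0.10 | 0.421 | $\ge0.369$ | $\le0.293$ |
| 0.17 | 0.396 | $\ge0.306$ | $\le0.257$ |

With vouchers for 10% of disadvantaged students, the best deterministic policy removes about 8% of the maximum mistreatment. PropM removes at most 19%, and leveling removes at least 35%.

## 7 Discussion

In a monotone market, minimizing the worst expected loss does not conflict with incentive compatibility. The least optimal policy never helps a student beyond the tolerated level, and so it preserves the order of expected outcomes.

Our guarantees hold in expectation. A student who loses the lottery may be worse off than without the program. We also do not cover lotteries that are correlated across students, or students who hide their ability at screening and recover it at the exam.

Three questions remain open. The first is to find the optimum under both incentive compatibility and a binding Lipschitz constraint. The second is to find the RVP that minimizes total mistreatment. The third is to allow preferences that are correlated with potential or group.

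## Appendix A: Proofs from Section 3

*Proof of Lemma 3.* The function $z\mapsto v(r_\rho(z))$ is nonincreasing with values in $[0,1]$. So (a) follows from (A1) and (A2). In particular, $d_\rho$ is measurable.

By (A1), $r_\rho(z)$ is nondecreasing in $\rho$, and hence so is $s^i_\rho$. For $\rho\le\rho'$ we obtain
$$\mu_{\rho'}\ge(1-\rho')s^0_\rho+\rho's^1_\rho=\mu_\rho-(\rho'-\rho)(s^0_\rho-s^1_\rho)\ge\mu_\rho-(\rho'-\rho).$$
This proves (b).

If $\rho^n\uparrow\rho$, then $r_{\rho^n}(z)\uparrow r_\rho(z)$ for each $z$. Left-continuity of $v$ and bounded convergence give $s^i_{\rho^n}\to s^i_\rho$, which proves (c). $\square$

*Proof of Proposition 4.* Let $\nu$ be the measure $(1-\rho(\theta))\rho(\theta')\,dF(\theta)\,dF(\theta')$ on the pairs with $\varphi(\theta)<\theta'<\theta$. By (1) and Fubini's theorem, the left side minus the right side equals
$$p\,\nu\{\theta>a\}-p\,\nu\{\theta'>a\}.$$
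This is nonnegative because $\theta'<\theta$, and it is zero for $a=-\infty$. $\square$

## Appendix B: Proofs from Section 4

In the Pareto market we index students by their fair rank $x=\theta^{-\alpha}$, which is uniform on $(0,1]$. With $h(x)=\min\{x/b,1\}$,
$$g(x)=h(x)-x,\qquad A_\rho(x)=(1-p)g(x)+p\int_x^{h(x)}\rho,\qquad B_\rho(x)=p\int_{bx}^x(1-\rho). \tag{5}$$
For a DDS $T$, (1) gives $d_T\le0$ on $T$ and $d_T=A_T$ off $T$. We write $|\cdot|$ for Lebesgue measure.

*Proof of Theorem 5.* As in the proof of FGVZ, we identify the students who must be debiased. Fix $t\in(0,t_0)$ and put $x_2=1-t/(1-p)$, so that $x_2>b$. For $x\in[0,b]$ define
$$G(x)=(1-p)g(x)+p\big(\min\{x/b,x_2\}-x\big)=\min\Big\{\frac{1-b}{b}\,x,\ \ \frac{1-b-p}{b}\,x+px_2\Big\}.$$
This function is concave, and $G(0)=0<t<G(b)$. So $\{G>t\}=(x_1,b]$ for some $x_1\in(0,b)$.

The set $T=(x_1,x_2)$ has $mm(T)\le t$. Indeed, $A_T=G\le t$ on $(0,x_1]$, and $A_T(x)=(1-p)(1-x)\le t$ on $[x_2,1]$.

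Conversely, suppose $mm(T)\le t$. Then $[b,x_2)\subseteq T$, because $(1-p)g>t$ there. Let $y=\sup\{x<x_2:x\notin T\}$, with $\sup\emptyset=0$. Then $y\le b$ and $(y,x_2)\subseteq T$. If $y>x_1$, then $A_T(y)\ge G(y)>t$. This is impossible, since $A_T$ is continuous and at most $t$ off $T$. Hence $(x_1,x_2)\subseteq T$.

The least cost of reaching level $t$ is therefore $x_2-x_1$. The first branch of $G$ equals $t$ at $x'=tb/(1-b)$, and
$$x_2-x'=1-t(1-pb)/t_0.$$
If $p\ge1-b$, the second branch is nonincreasing and exceeds $t$ at $b$, so $x_1=x'$. If $p<1-b$, the second branch, extended to $\mathbb R$, is increasing and equals $t$ at a point $x''$ with
$$x_2-x''=(t_0-t)/(1-b-p).$$
In that case $x_1=\max\{x',x''\}$.

Thus $x_2-x_1\le c$ exactly when $t\ge t_0(1-c)/(1-pb)$, or when $p<1-b$ and $t\ge t_0-c(1-b-p)$. Level $t_0$ costs nothing, so the formula follows. $\square$

*Proof of Proposition 6.* Let $w(x)=(1-p)g(x)-p(1-b)x$ and $Q(T)=|\{(y,z)\in T^2:bz\le y\le z\}|$. Integrating $A_T$ over the complement of $T$ gives
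$$\sigma(T)=(1-p)\int_{T^c}g+p\Big(\int_T(1-b)z\,dz-Q(T)\Big)=\frac{t_0}2-\int_Tw-p\,Q(T).$$
Since $p\le1/(1+b)$, the function $w$ is nondecreasing on $(0,b]$ and decreasing on $[b,1]$.

Define $\pi(x)=b+|T\cap(0,x)|-|T\cap(0,b)|$. This map is nondecreasing, is $1$-Lipschitz, and fixes $b$. It carries Lebesgue measure on $T$ to Lebesgue measure on an interval $I$. Since $\pi(x)$ lies between $x$ and $b$, we have $\int_Iw\ge\int_Tw$.

Now let $bz\le y\le z$. If $y\ge b$, then $\pi(y)\ge b\ge b\pi(z)$. If $y<b$, then $\pi(y)\ge y$, and so $\pi(z)/\pi(y)\le1+(z-y)/y\le1/b$. In both cases $b\pi(z)\le\pi(y)\le\pi(z)$. Hence $Q(I)\ge Q(T)$, and $\sigma(I)\le\sigma(T)$. $\square$

## Appendix C: Proof of Theorem 9 and related facts

*Proof of Lemma 8.* (a) By Lemma 3(b), $\Psi_t$ preserves order. Since $\rho^1_t\ge0=\rho^0_t$, the iterates increase. By Lemma 3(c), their limit is a fixed point. Since $\Psi_t$ is nonincreasing in $t$, so is each iterate, and so is the limit. The fixed-point equation gives
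$$\rho_t(\theta)<1\ \Rightarrow\ d_{\rho_t}(\theta)\le t,\qquad\qquad \rho_t(\theta)>0\ \Rightarrow\ d_{\rho_t}(\theta)\ge t. \tag{$*$}$$

(b) If $mm(\rho)\le t$, then $\Psi_t(\rho)\le\rho$. By induction $\rho^n_t\le\rho$ for all $n$, so $\rho_t\le\rho$. Where $\rho_t<1$, we have $d_{\rho_t}\le t$ by $(*)$. Where $\rho_t=1$, we also have $\rho=1$, and Lemma 3(b) gives
$$\mu_{\rho_t}=s^1_{\rho_t}\le s^1_\rho=\mu_\rho\le\mu+t.$$

(c) Write $s^i=s^i_{\rho_t}$, and recall that $s^1\le\mu_{\rho_t}\le s^0$. By $(*)$ there are three cases.

- If $\rho_t(\theta)=0$, then $\mu_{\rho_t}=s^0\le\mu+t$.
- If $0<\rho_t(\theta)<1$, then $\mu_{\rho_t}=\mu+t\in[s^1,s^0]$.
- If $\rho_t(\theta)=1$, then $\mu_{\rho_t}=s^1\ge\mu+t$.

Each case agrees with (2). $\square$

*Proof of Theorem 9.* Take levels $t_n$, $n\ge1$, decreasing strictly to $t$. For each $n$, some RVP of cost at most $c$ has maximum mistreatment at most $t_n$. By Lemma 8(b), $\rho_{t_n}$ has the same two properties.

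By Lemma 8(a), the policies $\rho_{t_n}$ increase to a limit $\bar\rho$. Its cost is at most $c$ by monotone convergence, and $mm(\bar\rho)\le t$ by Lemma 3(c). Lemma 8(b) now gives $\rho_t\le\bar\rho$ and $mm(\rho_t)\le t$. This proves part 1.

The functions $s^0_{\rho_t}$, $s^1_{\rho_t}$ and $\mu+t$ are nonincreasing in $\theta$. Maxima and minima preserve this property, so (2) proves part 2.

Part 3 follows from Lemma 8(a) and (b), since $\mathrm{opt}(c)$ is nonincreasing in $c$. $\square$

*Proof of Proposition 12.* The class $\mathcal K$ contains $0$ and $1$, and it is closed under pointwise infima and limits. So $E(f)\in\mathcal K$, $E(f)\ge f$, and $E$ preserves order.

For any level $\tau\ge0$, the iterates of $E\circ\Psi_\tau$ therefore increase to some $\tilde\rho_\tau\in\mathcal K$, which is nonincreasing in $\tau$. Lemma 3(c) gives $\Psi_\tau(\tilde\rho_\tau)\le\tilde\rho_\tau$. Hence $\tilde\rho_\tau$ satisfies the first implication in $(*)$ at level $\tau$.

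If $\rho\in\mathcal K$ has $mm(\rho)\le\tau$, then $E(\Psi_\tau(\rho))\le\rho$. The proof of Lemma 8(b), which uses only that first implication, now gives $\tilde\rho_\tau\le\rho$ and $mm(\tilde\rho_\tau)\le\tau$. The proof of Theorem 9(1) then applies within $\mathcal K$, with $\tilde\rho_\tau$ in place of $\rho_\tau$. $\square$

## Appendix D: Proof of Theorem 10

**Part 2.** We prove (3) for every $t>0$. By (2),
$$d_{\rho_t}=\max\{-B,\min\{t,A\}\}=\min\{A,t\}.$$
In particular, $mm(\rho_t)\le t$. If $A>t$, solving (1) gives $\rho_t=(A-t)/(A+B)$. If $A\le t$ and $\rho_t>0$, then (1) gives $d_{\rho_t}<t$, contradicting $(*)$. So (3) holds. Since $(1-p)g\le A\le g\le1$, it implies
$$\{(1-p)g>t\}\subseteq\{\rho_t>0\}\subseteq\{g>t\},\qquad \rho_t\le[1-t]^+.$$

**The cost function.** Let $C(t)=\int\rho_t\,dF$. Lemma 8(b), applied to $\rho=0$, gives $C(t_0)=0$.

Let $0<t<t'\le t_0$. Then $\rho_{t'}\le\rho_t$, so $A_{\rho_{t'}}\le A_{\rho_t}$, and (3) gives $d_{\rho_{t'}}-d_{\rho_t}\le t'-t$. The function $\rho_t-\rho_{t'}$ vanishes off $\{g>t\}$. By Proposition 4,
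$$(1-p)\,t\,\big(C(t)-C(t')\big)\le(1-p)\int(\rho_t-\rho_{t'})g\,dF=\int(d_{\rho_{t'}}-d_{\rho_t})\,dF\le t'-t.$$
So $C$ is continuous on $(0,t_0]$.

Suppose $C(t)=C(t')$. Then the two policies agree almost everywhere, so they have the same $A$ and $B$. By (3), $\rho_{t'}<\rho_t$ on $\{(1-p)g>t\}$. This set is nonempty and open in $\Theta$, so it has positive mass, a contradiction. Thus $C$ is strictly decreasing.

Proposition 4 also gives $(1-p)\int(1-\rho_t)g\,dF\le t$. Since $g>0$ almost everywhere, $C(t)\to1$ as $t\to0$.

From now on, let $t\in(0,t_0)$ be the unique level with $C(t)=c$. Then $\mathrm{opt}(c)\le t$. For $0<t'<t$, any RVP with $mm\le t'$ costs at least $C(t')>c$, by Lemma 8(b). Hence $\mathrm{opt}(c)=t$.

**Part 1.** An optimal RVP lies above $\rho_t$ and costs at most $C(t)$, so it equals $\rho_t$ almost everywhere.

Let $t<t'<t_0$. By Lemma 8(b), a DDS with $mm\le t'$ contains $\{\rho_{t'}>0\}$. Since $\rho_{t'}\le1-t'$, its cost is at least $C(t')/(1-t')$. By continuity of $C$, this exceeds $c$ when $t'$ is close to $t$. For such $t'$ we get $mm^*(c)\ge t'>t$.

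**Part 3.** For $a,a'\ge0$, let $H(a,a')=[a-t]^+/(\max\{a,t\}+a')$. This function is continuous and vanishes for $a\le t$. For $a>t$, its partial derivatives are $(1-H)/(a+a')$ and $-H/(a+a')$, whose absolute values sum to at most $1/t$. So $H$ is $(1/t)$-Lipschitz in the maximum norm.

Next, $A=P-P\circ\varphi$, where $P(z)=\int_{-\infty}^z(1-p+p\rho_t)\,dF$. Both $P$ and $P\circ\varphi$ are nondecreasing and $\Lambda$-Lipschitz on $\Theta$, so their difference is $\Lambda$-Lipschitz. The same argument, with the integrand $p(1-\rho_t)$ and the map $\varphi^{-1}$, applies to $B$. Hence $\rho_t=H(A,B)$ is $(\Lambda/t)$-Lipschitz.

In the Pareto market, the slopes of $F$, $F\circ\varphi$ and $F\circ\varphi^{-1}$ on $\Theta$ are at most $\alpha$, $\alpha\beta$ and $\alpha b$.

**Part 4.** Let $\delta_n=\rho_t-\rho^n_t$. It is nonnegative and vanishes off $\{g>t\}$. Truncation to $[0,1]$ is nondecreasing and $1$-Lipschitz, so Lemma 3(b) gives $\delta_{n+1}\le\delta_n+d_{\rho_t}-d_{\rho^n_t}$. By Proposition 4,
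$$\int\delta_{n+1}\,dF\le\int\delta_n\big(1-(1-p)g\big)\,dF\le\big(1-(1-p)t\big)\int\delta_n\,dF.$$
Since $\int\delta_0\,dF\le1$, the bound follows. $\square$

## Appendix E: Proof of Theorem 11

We use the coordinates (5). Let $t=\mathrm{opt}(c)$, $\rho=\rho_t$, $A=A_\rho$ and $B=B_\rho$. By Theorem 10, $\int_0^1\rho=c$ and $0<t<t_0$.

### E.1 Small budgets

The function $(1-p)g$ rises linearly from $0$ to $t_0$ on $[0,b]$ and falls linearly to $0$ on $[b,1]$. Its values are therefore uniformly distributed on $[0,t_0]$. Also, by (5),
$$(1-p)g\le A\le(1-p)g+pc.$$
By (3), $\rho\le[1-t/((1-p)g+pc)]^+$. Integrating gives
$$c\le\frac1{t_0}\int_t^{\bar t}\Big(1-\frac ta\Big)\,da,$$
which is the first inequality in (4).

For part 2, put $\Delta=t_0-t$ and $L=A+B$. By (3), $\rho L=[A-t]^+$. The bounds on $A$ then give
$$\Delta^2\le2t_0\int_0^1\rho L\le(\Delta+pc)^2.$$
Since $L=s^0_\rho-s^1_\rho\le1$, we get $\Delta=O(\sqrt c)$.

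Where $\rho(x)>0$, we have $(1-p)g(x)>t_0-\Delta-pc$, so $|x-b|=O(\sqrt c)$. By (5), $L(x)$ is within $pc$ of $(1-p)g(x)+p(1-b)x$. The latter function is Lipschitz and equals $\lambda$ at $b$. Hence $L=\lambda+O(\sqrt c)$ on $\{\rho>0\}$, and $\int\rho L=\lambda c+O(c^{3/2})$. Taking square roots in the last display gives $\Delta=\sqrt{2\lambda t_0c}+O(c)$.

### E.2 Large budgets

Let $u=1-\rho$. For $x\in[b,1]$ put $U(x)=\int_b^xu$, and let $W=U(1)$. By (3) and (5), on $[b,1]$,
$$u=\frac{t+B}{\max\{A,t\}+B},\qquad A=1-x-p(W-U),\qquad B=pU+p\int_{bx}^bu.$$
In particular, $0<W\le\min\{1-c,\,1-b\}$.

*Upper bound.* Let $z=t+pU$ and $z_1=z(1)$. Since $t+B\ge z$ and $A\le1-x$,
$$u\ge\frac{t+B}{A+t+B}\ge\frac z{A+z}\ge\frac z{1-x+z_1}.$$
Thus $(\ln z)'=pu/z\ge p/(1-x+z_1)$. Integrating over $[b,1]$ gives $z_1/t\ge((1-b)/z_1)^p$, that is,
$$t(1-b)^p\le z_1^{1+p}.$$
Theorem 5 gives $t\le mm^*(c)\le(1-p)(1-c)$, so $z_1=t+pW\le1-c$. This proves the second inequality in (4), and with it the upper bound in part 3.

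*Lower bound.* We bound $1-c=\int_0^bu+W$ from above, one term at a time.

Let $x\le b$. Proposition 4 and $d_\rho\le t$ give $(t_0/b)\int_0^xy\,u(y)\,dy\le tx$. Keeping only the range $y\ge bx$, we obtain
$$\int_{bx}^xu\le t/t_0.$$
Apply this with $x=b,b^2,\dots,b^N$, where $N=\lceil\ln t/\ln b\rceil$. Then, as $t\to0$,
$$\int_0^bu\le b^{N+1}+Nt/t_0=O\big(t\ln(1/t)\big).$$

The case $x=b$ also shows that $B\le pU+pt/t_0$ on $[b,1]$. Put $t'=t(1+p/t_0)$ and $\zeta=t'+pU$. Wherever $1-x>pW$,
$$u\le\frac{t+B}A\le\frac{\zeta}{1-x-pW}.$$
Integrating $(\ln\zeta)'\le p/(1-x-pW)$ from $b$ gives $\zeta(x)\le t'(1-x-pW)^{-p}$.

Take $x=1-(1+p)W/2$, which lies in $[b,1)$, and let $\eta=(1-p)W/2$. Then $1-x-pW=\eta$ and $U(x)\ge W-(1-x)=\eta$. Hence $p\eta\le\zeta(x)\le t'\eta^{-p}$, so $W=O(t^{1/(1+p)})$.

By the upper bound, $t\to0$ as $c\to1$. Adding the two estimates gives $1-c=O(t^{1/(1+p)})$, which completes part 3.

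### E.3 Comparison with PropM

PropM is positive almost everywhere, whereas $\rho_t$ vanishes on $\{g\le t\}$, a set of positive measure. By Theorem 10(1), $mm(\rho_m)>\mathrm{opt}(c)$.

We have $\rho_m(b)=2c$, $\int_b^1\rho_m=c(1-b)$ and $\int_{b^2}^b\rho_m=cb(1-b^2)$. Substituting in (1) and (5),
$$mm(\rho_m)\ge d_{\rho_m}(b)=(1-b)\Big[(1-2c)(1-p+pc)-2cpb\big(1-c(1+b)\big)\Big]. \tag{6}$$
For $c\le1/2$, the right side is at least $(1-2c)t_0-2cpb(1-b)=t_0-2\lambda c$. This proves part 4. $\square$
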